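# Sampled Capacity Curves Make Dual-Price Coordination Backtestable

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity prices couple the $N$ products of a retailer, and the backtesting guarantee of Eisenach et al. (2024) assumes that this coupling is weak. The same work evaluates coordinators on randomly sampled capacity curves in order to cover many scenarios. We ask whether the sampling can replace the assumption. First, we show that it can for every coordinator that sets prices by solving Lagrangian duals. Suppose the coordinator prices $D$ capacity targets in total, each with an independent Gaussian component of standard deviation $sN$. Then the backtest averaged over curves has error $O(s^{-1}\sqrt{D/N})$. The duals may be degenerate, the buying policy discontinuous and the closed loop unstable. Second, we show that this rate is minimax optimal, and that a Gaussian sampler has this effect exactly when its covariance is nonsingular. Finally, we give a stationary newsvendor system whose reward on a fixed curve cannot be estimated by any method, even over a horizon of order $\log N$.

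## 1 Introduction

A retailer with limited storage and inbound capacity usually rations both through prices. A coordinator announces a charge for each resource, and each product orders with that charge in mind. Before deployment, the system is replayed on the histories of $N$ products. Without capacity constraints, this backtest averages $N$ independent rewards. With them, every product's history enters the prices, which change all inventories and hence all later prices.

Eisenach et al. (2024) control this feedback by assuming *single-product robustness*: changing one product's history changes the vector of orders by at most $c_a$ in $\ell_1$. Over $T$ periods, their bound on the error in reward per product and period is of order $c_aT/\sqrt N$, times the square root of a logarithmic union-bound term. Separately, they draw capacity curves from a Gaussian distribution in the Haar basis and report results over 100 draws. The distribution of the curves plays no role in their theorem. We ask whether it should: **does sampling the capacity curve itself make the backtest valid?**

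First, we prove that it does for coordinators that solve Lagrangian duals (Theorem 2). Each product may react to its own history and to the prices in any measurable way. The reason is that, after averaging over curves, a strong form of single-product robustness holds on every dataset. The *sum of squares* of the $N$ leave-one-out effects is $O(D/(s^2N))$ (Theorem 1).

Second, we determine which Gaussian samplers work and show that the rate is optimal (Theorem 3). A Haar sampler of full order works, and one of lower order need not. A receding-horizon controller is covered when capacity plans receive fresh random revisions. It can fail when it re-solves against an unchanged plan.

Finally, we show that the averaging is needed even for textbook policies (Theorem 4). With two newsvendor product types, constant capacities and exact myopic prices, the constant $c_a$ can be exponential in $T$ and no backtest is consistent.

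## 2 Background and Related Work

#### Backtesting Inventory Policies

Madeka et al. (2022) reduce uncapacitated inventory control to supervised learning. Xie et al. (2024) obtain horizon-free generalization bounds for base stock policies, also without shared resources. Eisenach et al. (2024) treat shared resources under the assumption above, and Wang et al. (2026) also use sampled capacity plans to train and evaluate coordinators.

#### Large Markets

Hsu et al. (2016) study how Walrasian prices generalize in a static market. The idea that supply uncertainty makes a single participant negligible appears in Swinkels (2001) and Feldman et al. (2016). In dynamic mean-field games, Yardim et al. (2024) show that Lipschitz dynamics can amplify sampling noise exponentially in the horizon. Theorem 4 finds that mechanism in ordinary capacity pricing.

#### Perturbation and Stability

A random capacity is a random linear term in the dual objective. This is *objective perturbation* (Chaudhuri et al., 2011; Kifer et al., 2012), and we borrow the change of variables and the smoothing argument from that literature. Its distributional guarantees, including the recent ones of Watkins and Arora (2026), use smoothness and strong convexity to control a Jacobian. For example, the total variation bound of Agarwal et al. (2023), in the form given by Sherman and Koren (2021, corrected version), contains the dimension times the ratio of those two constants. Our bound has no such term, which matters because the dual of a linear program has neither property. Areces et al. (2026) use a random linear tilt for a different purpose, finding stationary points in stochastic convex optimization.

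Soloff et al. (2024) bound the sum of squared leave-one-out effects for bagging, and Barber and Samworth (2026) study stability under more general averaging. We prove a bound of this kind for a sequence of adaptively chosen convex programs, with no resampling of the data. The main new step is the covariance estimate in Lemma 2(iii).

#### Mathematical notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\preceq$ for the semidefinite order and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants. For a standard Gaussian $Z\in\mathbb R^d$, Gaussian concentration gives
$$\mathbb E e^{u|Z|}\le e^{u\sqrt d+u^2/2},\qquad u\ge0. \tag{1}$$

## 3 Randomly Constrained Convex Problems

This section treats a single price computation, and its notation is local. Let $\Lambda\subset\mathbb R^d$ be nonempty, compact and convex. Let $g_0:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. Let $g_1,\dots,g_N:\mathbb R^d\to\mathbb R$ be convex, with all subgradients in $[-a,a]^d$. For $S\subset\{1,\dots,N\}$ put
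$$F_S=g_0+\sum_{j\ge1,\ j\notin S}g_j,\qquad x_S(z)\in\arg\min_{\lambda\in\Lambda}\{F_S(\lambda)-\langle z,\lambda\rangle\}.$$
The minimizers form the subdifferential at $z$ of a finite convex function, so the minimizer is unique for almost every $z$. We omit the subscript when $S$ is empty.

**Lemma 1.** *If $A,B\succeq0$ and $A+B\prec I$, then*
$$0\le\det(I-A)\det(I-B)-\det(I-A-B)\le\operatorname{tr}(AB).$$

*Proof.* The matrices $A'=(I-A)^{-1}A$ and $B'=B(I-B)^{-1}$ are positive semidefinite, and
$$I-A-B=(I-A)(I-A'B')(I-B).$$
The eigenvalues of $A'B'$ are real and nonnegative. Applying the identity to $(tA,tB)$ for $0\le t\le1$ shows that $1$ is never an eigenvalue along this path. By continuity all eigenvalues are below $1$, and so
$$0\le1-\det(I-A'B')\le\operatorname{tr}(A'B').$$
Multiply by $\det(I-A)\det(I-B)$, and use $\det(I-A)A'\preceq A$ and $\det(I-B)B'\preceq B$. ∎

The next lemma represents the removal of $g_i$ by a small shift of the noise and a weight $r_i$. Its last part says that the $N$ weights are nearly uncorrelated.

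**Lemma 2.** *Suppose $1/N\le a\le1/(10d)$, and put $\kappa^2=4dNa^2$. On some probability space there are a standard Gaussian $Z\in\mathbb R^d$, random vectors $v_i\in[-a,a]^d$ and random variables $r_i\ge0$ such that:*

*(i) $\mathbb E[r_i\,f(Z-v_i,x(Z))]=\mathbb E f(Z,x_i(Z))$ for every bounded Borel $f$, and in particular $\mathbb Er_i=1$;*

*(ii) $\mathbb E(r_i-1)_+\le2ad$;*

*(iii) $\operatorname{Cov}(r_1,\dots,r_N)\preceq\kappa^2I$.*

*Proof.* Put $b=a\sqrt d$ and $\beta=ad=b\sqrt d$. Then $\beta\le1/10$ and $b^2\le\beta/10$.

*Step 1: smooth problems.* First replace $\Lambda$ by $\mathbb R^d$, let all the functions be smooth, and let $g_0$ be strongly convex instead of Lipschitz. Each $\nabla F_S$ is then a diffeomorphism with inverse $x_S$. Evaluating derivatives at $x(Z)$, define
$$v_i=\nabla g_i,\qquad Q=\nabla^2F,\qquad M_i=Q^{-1/2}(\nabla^2g_i)Q^{-1/2}.$$
Thus $|v_i|\le b$, $M_i\succeq0$ and $\sum_iM_i\prec I$. Let $v_S$ and $M_S$ denote sums over $S$, and set
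$$L_S=\exp\big(\langle Z,v_S\rangle-|v_S|^2/2\big),\qquad r_S=L_S\det(I-M_S).$$
Write $\varphi$ for the Gaussian density. Substituting $z=\nabla F(\lambda)$, and then $z=\nabla F_S(\lambda)$, gives
$$\mathbb E[r_Sf(Z-v_S,x(Z))]=\int f(\nabla F_S,\lambda)\,\varphi(\nabla F_S)\det\nabla^2F_S\,d\lambda=\mathbb Ef(Z,x_S(Z)). \tag{2}$$
This proves (i), and shows that $\mathbb Er_S=1$ for every $S$. Since $r_i\le e^{b|Z|}$, inequality (1) gives $\mathbb E(r_i-1)_+\le e^{1.05\beta}-1\le2\beta$, which is (ii).

*Step 2: the covariance.* We bound the absolute row sums of $\Gamma_{ij}=\mathbb Er_ir_j-1$.

For the diagonal, use $r_i\le L_i\le e^{b|Z-v_i|+b^2/2}$. By (2), $Z-v_i$ is standard Gaussian under the weight $r_i$. Hence
$$0\le\Gamma_{ii}\le e^{\beta+b^2}-1\le1.23\beta.$$

For $i\ne j$ we have $L_iL_j=L_{\{i,j\}}e^{\langle v_i,v_j\rangle}$. By Lemma 1,
$$r_ir_j=r_{\{i,j\}}e^{\langle v_i,v_j\rangle}+L_iL_jC_{ij},\qquad 0\le C_{ij}\le\operatorname{tr}(M_iM_j).$$
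Since $\mathbb Er_{\{i,j\}}=1$ and $\sum_jM_j\preceq I$, it follows that
$$\sum_{j\ne i}|\Gamma_{ij}|\le N(e^{b^2}-1)+\mathbb E\big[e^{2b|Z|}\operatorname{tr}M_i\big].$$

The trace of $M_i$ need not be small pointwise. However, the derivative of $x(z)$ is $Q^{-1}$, so $\operatorname{tr}M_i$ is the divergence of the field $z\mapsto\nabla g_i(x(z))$. This field and its divergence are bounded. We may therefore integrate by parts against the Gaussian density, as in Stein (1981), and then apply Cauchy–Schwarz and (1):
$$\mathbb E\big[e^{2b|Z|}\operatorname{tr}M_i\big]\le b\,\mathbb E\big[(|Z|+2b)e^{2b|Z|}\big]\le(\beta+2b^2)e^{2\beta+4b^2}\le1.53\beta.$$
Every absolute row sum is thus at most $1.01Nb^2+2.76\beta$. This is at most $\kappa^2$ because $a\le Na^2$. As $\Gamma$ is symmetric, (iii) follows.

*Step 3: general problems.* Let $\rho_n$ be a smooth probability density supported in the ball of radius $n^{-2}$. Apply Steps 1 and 2 to
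$$g_i^n=g_i*\rho_n,\qquad g_0^n=\big(g_0+n\operatorname{dist}(\cdot,\Lambda)\big)*\rho_n+|\cdot|^2/n.$$
The gradients of $g_i^n$ remain in $[-a,a]^d$, and each convolution changes its function by $O(1/n)$ uniformly.

Fix $S$ and a point $z$ at which $x_S(z)$ is unique. Let $G=F_S-\langle z,\cdot\rangle$ have Lipschitz constant $\ell$, and let $p_n$ be the projection of $x_S^n(z)$ onto $\Lambda$. Optimality of $x^n_S(z)$ gives
$$G(p_n)+(n-\ell)\operatorname{dist}(x_S^n(z),\Lambda)\le\min_\Lambda G+O(1/n).$$
By compactness and uniqueness, $x_S^n(z)\to x_S(z)$.

The vectors $(Z,x^n(Z),v^n,r^n)$ are tight, since $r_i^n\le e^{b|Z|}$. A subsequence therefore converges in law to a vector of the form $(Z,x(Z),v,r)$. The same bound makes $r_i^n$ and $r_i^nr_j^n$ uniformly integrable. Hence (ii) and (iii) pass to the limit, and so does (i) for bounded continuous $f$. Statement (i) is an equality of finite measures, so it extends to bounded Borel $f$. ∎

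## 4 IDP Construction and Dual Coordination Mechanisms

We use the interactive decision process (IDP) of Eisenach et al. (2024), keeping only the structure that the proofs need. Units are chosen so that a product uses at most one unit of each resource per period. All maps are jointly Borel.

#### External Processes

Product $i$ has exogenous data $X_i$, which comprise its initial stock, demands, prices, costs and lead times over all $T$ periods. The variables $X_1,\dots,X_N$ are independent. They may have different laws and arbitrary dependence over time.

#### Coordination Mechanisms

Pricing takes place in rounds $t=1,\dots,R$. In round $t$, the coordinator receives capacity targets $K_t\in\mathbb R^{d_t}$. We write $K=(K_1,\dots,K_R)$ and $D=\sum_td_t$.

**Definition 1.** A *dual coordinator* announces
$$\lambda_t\in\arg\min_{\lambda\in\Lambda_t}\Big\{\langle K_t,\lambda\rangle+g_{0,t}(\lambda;\lambda_{<t})+\sum_{i=1}^Ng_{i,t}(\lambda;X_i,\lambda_{<t})\Big\}. \tag{3}$$
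Here $\Lambda_t$ is nonempty, compact and convex, and $g_{0,t}$ is convex and Lipschitz in $\lambda$. Each $g_{i,t}$ is convex in $\lambda\in\mathbb R^{d_t}$, with subgradients in $[-1,1]^{d_t}$. Ties are broken by least norm.

The main example has $\Lambda_t=[0,\bar\lambda]^{d_t}$, $g_{0,t}=0$ and
$$g_{i,t}(\lambda)=\sup_{y\in Y_{i,t}}\{f_{i,t}(y)-\langle\lambda,y\rangle\}.$$
Here $Y_{i,t}\subset[0,1]^{d_t}$ is the product's nonempty set of usage plans and $f_{i,t}$ is its bounded planned profit. Neither needs any convexity. Both may depend on the product's current inventory, which is a function of $X_i$ and past prices.

Myopic pricing, Lagrangian model predictive control and the full-horizon hindsight dual all have this form. Our bounds do not depend on the price cap $\bar\lambda$.

#### Control Processes

Product $i$ orders according to any function of its own history and the prices announced so far. This matches the features of the buying policy in Eisenach et al. (2024, Appendix B). The policy need not agree with the plans in (3).

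#### Reward and Violation

**Definition 2.** A *score* is a function $h(X,K,\lambda)\in[0,1]$ with two properties.

1. With $K$ and $\lambda$ held fixed, changing one $X_i$ changes $h$ by at most $1/N$.
2. There are $\alpha_t\ge0$ with $\sum_t\alpha_t\le1$ such that
$$|h(X,K,\lambda)-h(X,K',\lambda)|\le N^{-1}\sum_t\alpha_t|K_t-K'_t|_\infty.$$

Both conditions hold the prices fixed, so neither restricts the feedback. The average of the products' discounted rewards, each rescaled to $[0,1]$, is a score. So is the mean violation
$$\frac1{NT}\sum_{\tau=1}^T\Big(\sum_iU_{i,\tau}-(K^{(\tau)})_+\Big)_+,$$
where $U_{i,\tau}$ is realized usage of a resource and $K^{(\tau)}$ is the coordinate of $K$ giving its final capacity in period $\tau$. So is the indicator of any event concerning the prices.

## 5 Capacity Curve Samplers

**Definition 3.** A sampler has *spread* $s\in(0,1]$ if $K=K^\circ-sNZ$, where $Z$ is standard Gaussian in $\mathbb R^D$ and $K^\circ,Z,X$ are independent.

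A Gaussian sampler $K=N(\bar k+\xi)$ with $\xi\sim\mathcal N(0,\Sigma)$ has spread $s$ whenever $\Sigma\succeq s^2I$.

#### Haar Curves

Let $T=2^{m+1}$, and suppose each period's capacity is priced once. Give independent $\mathcal N(0,\sigma^2)$ coefficients to the unnormalized Haar wavelets of levels $0,\dots,m$ and to the constant function. These $T$ vectors are orthogonal and have squared norm at least $2$. The spread is therefore $\min(1,\sqrt2\sigma)$.

Eisenach et al. (2024) do not include the constant function. In that case $\Sigma\succeq2\sigma^2(I-\mathbf 1\mathbf 1^\top/T)$. Our results then apply to rounds that price the first $\tau<T$ periods, with $s^2=\min\{1,2\sigma^2(1-\tau/T)\}$.

#### Revised Plans

Suppose a controller re-solves every period, for $M$ resources over a window of $L$ periods. Before each solve, let each target in the window receive an independent $\mathcal N(0,\sigma^2N^2)$ revision. The successive targets for one date form a random walk. Since the difference operator has norm at most $2$, the spread is $\min(1,\sigma/2)$. Here $D\le MLT$.

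#### A Fixed Curve

A coordinator facing a known curve can add independent Gaussian noise to its targets in each round. Our results then apply to the randomized coordinator on that one curve.

## 6 Learnability Results

Fix a buying policy, a dual coordinator, a score and a sampler of spread $s$. Let $\lambda(X,K)$ be the closed-loop price path, and define
$$\bar V(X)=\mathbb E_K\,h\big(X,K,\lambda(X,K)\big),\qquad V=\mathbb E\bar V(X),\qquad\eta=\frac1s\sqrt{\frac DN}.$$
Thus $V$ is the expected score of the coupled system on $N$ fresh products and a fresh curve. The first theorem takes the place of the robustness assumption.

**Theorem 1.** *If $\eta^2\le1/10$, there are functions $\bar V_i$, with $\bar V_i$ not depending on $X_i$, such that for every dataset $X$,*
$$\max_i|\bar V-\bar V_i|\le\frac{4D}{sN},\qquad\sum_{i=1}^N(\bar V-\bar V_i)^2\le16\eta^2.$$

*Proof.* Both bounds survive averaging over $K^\circ$, so fix $K^\circ$ and $X$. After division by $sN$, round $t$ is the problem of Section 3 with $z=Z_t$ and $a=1/(sN)$. We have $a\ge1/N$ and $ad_t\le s\eta^2\le1/10$. Lemma 2 therefore applies with $\kappa_t^2=4d_t/(s^2N)$, and $\sum_t\kappa_t^2=4\eta^2$.

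Let $W_t(z_{\le t},\lambda_{\le t})$ be the expected score when the system is continued from the given history. This is defined for every history, because later rounds depend on the past only through $\lambda_{\le t}$. Define $W_t^i$ in the same way, but delete product $i$ from (3) in the later rounds and replace $X_i$ in $h$ by a fixed value. Then $W_0=\bar V$, and $\bar V_i:=W_0^i$ does not depend on $X_i$. By Definition 2, shifting $z_t$ by a vector in $[-a,a]^{d_t}$ changes $W_t^i$ by at most $\alpha_t/N$.

Put $\Delta_t=(W_t-W_t^i)_{i\le N}$, so that $|\Delta_R|_\infty\le1/N$. Fix a history of length $t-1$ and suppress it in the notation. By Lemma 2(i),
$$\Delta_{t-1,i}=\mathbb E[(1-r_i)W_t]+\mathbb E[r_i\Delta_{t,i}]+\mathbb E\big[r_i\big(W_t^i-W_t^i(Z-v_i,x(Z))\big)\big], \tag{4}$$
where omitted arguments are $(Z,x(Z))$. The last term is at most $\alpha_t/N$ in absolute value.

By Lemma 2(ii), the first term is at most $2ad_t$ in absolute value. The second is at most $\sup|\Delta_t|_\infty$. Induction gives $|\Delta_0|_\infty\le2aD+2/N$, which implies the first claim.

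For the second claim, view (4) as an identity of vectors indexed by $i$. For a unit vector $u$, Lemma 2(iii) says that $\sum_iu_i(1-r_i)$ has mean zero and variance at most $\kappa_t^2$. Hence the first vector has norm at most $\kappa_t(\operatorname{Var}W_t)^{1/2}$. Since $\mathbb Er_i^2\le1+\kappa_t^2$, the second has norm at most $(1+\kappa_t^2)^{1/2}(\mathbb E|\Delta_t|^2)^{1/2}$. These moments are conditional on the fixed history.

Now take $L^2$ norms over histories of the full system. With $e_t^2=\mathbb E|\Delta_t|^2$ and $\sigma_t^2=\mathbb E(W_t-W_{t-1})^2$, we obtain
$$e_{t-1}\le\kappa_t\sigma_t+(1+\kappa_t^2)^{1/2}e_t+\alpha_t/\sqrt N.$$
The process $W_t$ is a martingale in $[0,1]$, so $\sum_t\sigma_t^2\le1/4$ and therefore $\sum_t\kappa_t\sigma_t\le\eta$. Since $e_R\le1/\sqrt N\le\eta$,
$$|\Delta_0|\le e^{2\eta^2}\big(\eta+2/\sqrt N\big)\le3e^{1/5}\eta\le4\eta.\qquad∎$$

The first bound and McDiarmid's inequality would give an error of order $D/(s\sqrt N)$. The second bound saves a factor of $\sqrt D$. Let $\hat V$ be the average score from replaying the same $N$ products against $J$ independent draws of $K$.

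**Theorem 2.** *Let $\mathcal F$ be a finite family of triples (buying policy, dual coordinator, score), and let the sampler have spread $s$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every member of $\mathcal F$ satisfies*
$$|\hat V-V|\le\left(\frac8s\sqrt{\frac DN}+\frac1{\sqrt{2J}}\right)\sqrt{\log\frac{4|\mathcal F|}\delta}.$$

*Proof.* If $\eta^2>1/10$, the bound exceeds $1$. Otherwise we use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). It states that for independent $X_i$, any functions $\bar V_i$ not depending on $X_i$, and all real $\theta$,
$$\theta\,\mathbb E[\bar Ve^{\theta\bar V}]-\mathbb Ee^{\theta\bar V}\log\mathbb Ee^{\theta\bar V}\le\sum_i\mathbb E\big[e^{\theta\bar V}\psi(-\theta(\bar V-\bar V_i))\big],$$
where $\psi(u)=e^u-u-1$.

Suppose $|\theta|\le1/(4\eta^2)$. By Theorem 1, each argument of $\psi$ lies in $[-1,1]$, where $\psi(u)\le u^2$. The right side is then at most $16\eta^2\theta^2\,\mathbb Ee^{\theta\bar V}$. Equivalently, the derivative of $\theta^{-1}\log\mathbb Ee^{\theta\bar V}$ is at most $16\eta^2$. Integrating from $0$ gives
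$$\log\mathbb Ee^{\theta(\bar V-V)}\le16\eta^2\theta^2.$$
For $0<\epsilon\le1$, the choices $\theta=\pm\epsilon/(32\eta^2)$ yield
$$\mathbb P(|\bar V-V|>\epsilon)\le2e^{-\epsilon^2/(64\eta^2)}.$$
Given $X$, Hoeffding's inequality gives $\mathbb P(|\hat V-\bar V|>\epsilon\mid X)\le2e^{-2J\epsilon^2}$. A union bound finishes the proof. ∎

## 7 Lower Bounds

In this section an *estimator* is any randomized function of $X$. It knows the system and may simulate any number of curves. We use Le Cam's method with the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2). If two laws $\mathbb P_\pm$ of $X$ have values $V_\pm$, then every estimator $\tilde V$ satisfies
$$\max_\pm\mathbb E_\pm|\tilde V-V_\pm|\ge\tfrac14|V_+-V_-|\,e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}. \tag{5}$$
We call the left side its *risk*.

#### Gaussian Samplers

**Theorem 3.** *Let $K=N(\bar k+\xi)$, with $\bar k\in(0,1)^D$ and $\xi\sim\mathcal N(0,\Sigma)$, and fix any division of the targets into rounds.*

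*(a) Suppose some $e\in\{\pm1\}^D$ has $0<e^\top\Sigma e\le s^2D$. Then there are a dual coordinator, a score and two laws of i.i.d. products for which every estimator has risk at least $c\min(1,s^{-1}\sqrt{D/N})$.*

*(b) Suppose $\Sigma$ is singular. Then there are a dual coordinator with $g_{0,t}=0$, a score and, for each $N$, two laws of i.i.d. products for which the risk of every estimator stays bounded away from zero as $N\to\infty$.*

*Proof.* In both parts, $X_i\in\{\pm1\}$ has mean $\pm m$ under $\mathbb P_\pm$, where $m=1/(2\sqrt N)$. The divergence in (5) is $2Nm\operatorname{artanh}m\le1$. Write $S=\sum_iX_i$ and $\bar X=S/N$.

(a) Give product $i$ the single plan $(\mathbf 1+X_ie)/2$. Take $\Lambda_t=[0,2B]^{d_t}$, and let $g_{0,t}=\frac N2|\lambda-B\mathbf 1|^2$ on this box. Then $\lambda-B\mathbf 1$ equals $(\mathbf 1+\bar Xe)/2-\bar k-\xi$, clipped to $[-B,B]^D$. Let $h$ be the indicator that
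$$\langle e,\lambda-B\mathbf 1-\mathbf 1/2+\bar k\rangle>0.$$
As $B\to\infty$, $\bar V(X)$ tends to $\Phi(\gamma\bar X)$, where $\gamma=D/(2\sqrt{e^\top\Sigma e})\ge\sqrt D/(2s)$.

Under $\mathbb P_+$, the conditional mean of $\operatorname{sign}S$ given $|S|$ is $\tanh(|S|\operatorname{artanh}m)$. By symmetry,
$$\lim_{B\to\infty}(V_+-V_-)=\mathbb E_+\big[(2\Phi(\gamma|S|/N)-1)\tanh(|S|\operatorname{artanh}m)\big].$$
Since $\mathbb E_+S^2\ge N$ and $\mathbb E_+S^4\le CN^2$, the Paley–Zygmund inequality gives $\mathbb P_+(|S|\ge\sqrt N/2)\ge c$. The limit is thus at least $c\min(1,\gamma/\sqrt N)$. Take $B$ large and apply (5).

(b) Choose $e\in\ker\Sigma$ with $|e|_\infty=1$. Choose $\rho>0$ with $2\rho<\min_j\min(\bar k_j,1-\bar k_j)$. Prices lie in $[0,2]$. At price $\lambda_j$, product $i$ plans to use $\bar k_j+\rho X_ie_j+1-\lambda_j$ of target $j$, clipped to $[0,1]$. This response comes from a separable concave quadratic profit.

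Put $w=\lambda-\mathbf 1$. When $|w_j|<\rho$ there is no clipping, and the derivative of (3) in $\lambda_j$ is $N(w_j-\rho\bar Xe_j+\xi_j)$. Hence the announced prices satisfy $|w|_\infty<\rho$ exactly when $|\rho\bar Xe-\xi|_\infty<\rho$, and in that case $w=\rho\bar Xe-\xi$. Since $\langle e,\xi\rangle=0$ almost surely,
$$h:=\mathbb 1\{|w|_\infty<\rho,\ \langle e,w\rangle>0\}=\mathbb 1\{|\rho\bar Xe-\xi|_\infty<\rho,\ \bar X>0\}.$$
By the central limit theorem, $V_\pm\to\Phi(\pm\tfrac12)\,\mathbb P(|\xi|_\infty<\rho)$. The last probability is positive, so (5) applies. ∎

Both scores can be realized as inventory rewards. Let demand be zero during the pricing rounds. Append a period with unit demand, unit price and zero cost, and let each product stock one unit for it exactly when $h=1$.

Part (a) matches Theorem 2 for independent targets. It also does so for the full Haar sampler, with $e$ the alternating vector.

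Part (b) applies whenever two targets are always equal. This happens for Haar samplers of less than full order, and for receding-horizon control against an unrevised curve. In the latter case, $\langle e,w\rangle$ can be taken to be the revision of the price announced for one date. Its sign records the sampling error of the backtest, and averaging over curves does not remove it.

#### A Newsvendor System on a Fixed Curve

The instances above are built for the purpose. Our last one uses only standard components. There are $N=2n$ products, $n$ of each of two types.

| Type | Selling price | Storage weight | Inbound weight $u_i$ |
|---|---|---|---|
| A | 3 | 1 | 2 |
| B | 1 | 1 | 1 |

Demands are i.i.d. uniform on $[1,2]$, unmet demand is lost, and purchases are free. Orders arrive at once, and storage is measured after arrival. In every period, storage capacity is $3n$ and inbound capacity is $4.165n$. Dividing weights and capacities by $4$ gives the units of Section 4.

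The coordinator maximizes expected revenue in the current period over order-up-to levels $y_i\in[x_i,2]$, where $x_i$ is stock on hand. It announces the multipliers of the two constraints. Each product orders up to its newsvendor level at those prices. The score is undiscounted revenue divided by $6NT$.

**Theorem 4.** *For all large even $N$ and all $C\log N\le T\le N$, there are two laws of independent initial stocks for which every estimator of this system's value has risk at least $c$.*

*Proof.* Type A starts empty. Each product of type B starts with one unit with probability $0.535\pm2A/\sqrt n$, and is otherwise empty. Here $A$ is a large constant. For large $n$, the divergence between the two laws is at most $80A^2$. By (5), it suffices to show that $V_+-V_-\ge c$.

*The dynamics.* Stock on hand before ordering always lies in $[0,1]$. Define
$$q_t=\frac1n\sum_iu_ix_{i,t}-0.535,\qquad z_t=\min(q_t,0.05).$$
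If $z_t\ge-0.1$, the optimal levels and prices are
$$y_A=1.7+z_t,\quad y_B=1.3-z_t,\quad\lambda^{\rm st}=0.5+5z_t,\quad\lambda^{\rm in}=0.2-4z_t.$$
To check this, note that both prices are nonnegative and storage is full. Inbound use is $n(4.165+z_t-q_t)$, which is at capacity unless $\lambda^{\rm in}=0$. The first-order conditions
$$3(2-y_A)=\lambda^{\rm st}+2\lambda^{\rm in},\qquad 2-y_B=\lambda^{\rm st}+\lambda^{\rm in}$$
hold, and they determine the prices uniquely.

A product stocked to $y\in[1,2]$ has expected leftover $(y-1)^2/2$. Let $\epsilon_t$ be $q_{t+1}$ minus its conditional mean given the past. Whenever $z_t\ge-0.1$, we get
$$q_{t+1}=\chi(z_t)+\epsilon_t,\qquad\chi(z)=1.1z+1.5z^2,$$
and the conditional expected revenue in period $t$ is
$$n\big[5.625-2(z_t-0.05)^2\big]. \tag{6}$$

*The noise.* Hoeffding's inequality gives $\mathbb P(|\epsilon_t|>u)\le2e^{-2nu^2/5}$. Put $\ell_t=\min(1/30,\ 1.04^{t-1}A/\sqrt n)$. Let $E$ be the event that $|q_1-\mathbb Eq_1|\le A/\sqrt n$ and $|\epsilon_t|\le\ell_t/100$ for all $t<T$. Under either law,
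$$\mathbb P(E^c)\le\frac1{4A^2}+2\sum_{t\ge0}e^{-cA^2 1.04^{2t}}+2Te^{-cn}.$$
This is at most $10^{-4}$ once $A$, and then $n$, are large.

*Separation.* Under $\mathbb P_+$, on $E$, we have $z_1\ge\ell_1$. If $z_t\ge\ell_t$, then $z_{t+1}\ge\min(0.05,1.09\ell_t)\ge\ell_{t+1}$.

Under $\mathbb P_-$, on $E$, induction gives $-0.1\le z_t\le-\ell_t$. Indeed, $\chi$ is increasing on $[-0.1,0]$, with $\chi(-0.1)=-0.095$ and $\chi(-\ell_t)\le-1.05\ell_t$.

After $O(\log N)$ periods, $\ell_t=1/30$. From then on, on $E$, the bracket in (6) is at least $5.625-1/1800$ under $\mathbb P_+$ and at most $5.625-1/72$ under $\mathbb P_-$. Conditional expected revenue always lies in $[0,6n]$. The expected revenues in each later period therefore differ by at least $n(1/75-12\cdot10^{-4})>n/100$. For $C$ large, these periods outweigh the initial ones, and $V_+-V_-\ge c$. ∎

Under single-product robustness, changing one product would change this score by $O((1+c_aT)/N)$. The Efron–Stein inequality would then bound the expected backtest error by $O((1+c_aT)/\sqrt N)$. Theorem 4 therefore forces $c_a\ge c\sqrt N/T$, which is exponential in $T$ when $T=\lceil C\log N\rceil$. Yet Theorem 2 applies to this same system once its capacities have positive spread.

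## 8 Conclusion and Discussion

For dual coordinators, sampling capacity curves with nonsingular Gaussian noise makes the averaged backtest valid at the optimal rate, with no assumption on the stability of the system. By Theorem 4, the guarantee cannot be extended to each curve separately. The results determine the order of the error, and we have not optimized the constants for numerical use.

A trained neural coordinator is covered if it reads the products only through clipped differences between aggregate features and their noisy targets. To see this, take $g_{i,t}$ linear and $g_{0,t}$ quadratic on a box, and absorb the network into the buying policy. We do not cover networks that read exact aggregates, or price searches against responses that are not of the form (3). It remains open which of these inherit the guarantee from the dual solver they imitate.
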